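\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{Scaling heavy-tailed random matrices: phase transition and limiting distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study what matrix scaling recovers from a noisy matrix $\wt A_{i,j}=A_{i,j}\xi_{i,j}$, where the $\xi_{i,j}$ are positive and i.i.d.\ with an integrable logarithm. Suppose that $\Pr\{\xi>t\}\sim t^{-\alpha}$ with $0<\alpha<1$. We prove that the doubly-stochastic scaling of $\wt A$ approaches, against bounded deterministic test matrices, the doubly-stochastic scaling $K$ of the entrywise power $A^{\circ\alpha}$. We assume only that $K$ exists and that its largest entry tends to zero; no lower bound on the entries or spectral gap is needed. The scaling factors remain random in the limit. At a typical entry, the $\alpha$th power of their normalized product is distributed as the product of two independent first-passage times of a subordinator, which is determined by one scalar integral equation. For noise with a finite mean, we show instead that these products concentrate on average, for arbitrary row and column sums, provided that the scaled version of $A$ is delocalized. For square matrices with entries bounded above and below we also treat $\alpha=1$, so that doubly-stochastic scaling recovers the scaled version of $A^{\circ\min\{\alpha,1\}}$ for every $\alpha>0$.
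\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{M\times N}$ be nonnegative, let $\mathbf r\in\mathbb R^M$ and $\mathbf c\in\mathbb R^N$ be positive with common sum $s$, and write $D(\mathbf x)$ for the diagonal matrix with diagonal $\mathbf x$.

\begin{defn}[Matrix scaling]
Positive vectors $(\mathbf x,\mathbf y)$ are \emph{scaling factors} of $A$ if $P=D(\mathbf x)AD(\mathbf y)$ has row sums $\mathbf r$ and column sums $\mathbf c$. The scaling is \emph{doubly-stochastic} if $M=N$ and all these sums equal $1$.
\end{defn}

The following classical theorem goes back to Sinkhorn~\cite{Sinkhorn} for positive matrices; see~\cite{Idel} for the general case and its history.

\begin{thm}[Existence and uniqueness]\label{thm:exist}
Scaling factors exist if and only if some nonnegative matrix with the zero pattern of $A$ has row sums $\mathbf r$ and column sums $\mathbf c$. In that case $P$ is unique, and hence so is $x_iy_j$ whenever $A_{i,j}>0$.
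\end{thm}

Scaling is used to compute entropic optimal transport~\cite{Cuturi}, to normalize count data~\cite{LZK}, and to relax random permutations~\cite{Mena}. In such applications the input is a random matrix $\wt A$, and one wants to know what its scaled version $\wt P$ estimates. Landa~\cite{Landa} showed that the scaling factors concentrate around those of $\E[\wt A]$ when the entries are bounded above and below and are independent within each row and each column. He pointed out that other concentration inequalities could be used to weaken these hypotheses. Duan, Lyu and Powell~\cite{DLP} treated sub-exponential entries whose mean is comparable to a positive rank-one matrix, and obtained scaling limits and fluctuations. Both works first show that deterministic factors scale $\wt A$ approximately. They then apply a stability estimate, which requires the matrix to be well connected; see also the spectral gap condition in~\cite{KLR}.

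Neither step is available in general. The input is often the exponential of a noisy cost, so that even light-tailed noise in the cost can produce entries with infinite mean. A few entries then dominate each row, and no deterministic factors scale $\wt A$ approximately. Also, band matrices and kernels with a small bandwidth need not have a spectral gap. In this work we remove both restrictions for the model
\begin{equation}\label{eq:model}
\wt A_{i,j}=A_{i,j}\,\xi_{i,j},\qquad \xi_{i,j}\ \text{i.i.d.\ copies of }\xi>0,\qquad \E|\log\xi|<\infty .
\end{equation}

Our main contribution concerns doubly-stochastic scaling when $\xi$ has a power tail of index $\alpha<1$. We prove that $\wt P$ still has a deterministic macroscopic limit, but that this limit is the scaled version of $A^{\circ\alpha}=(A_{i,j}^\alpha)$; see Theorem~\ref{thm:macro}. We then determine the limiting distributions of the scaling factors and of the entries of $\wt P$; see Theorem~\ref{thm:law}. Both results require only that the scaled version of $A^{\circ\alpha}$ has small entries. They rest on a stability principle that does not involve a spectral gap (Lemma~\ref{lem:stab}). Finally, Theorem~\ref{thm:conc} treats noise with a finite mean and, for matrices whose positive scaled entries are of the same logarithmic order, the critical index $\alpha=1$. Our results are asymptotic and control averages over the entries. They do not give the rates or the uniform bounds that~\cite{Landa,DLP} obtain under their stronger assumptions.

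When only the rows are normalized, the rows are independent and the infinite-mean case is classical. It leads to Poisson--Dirichlet laws~\cite{PY} and to the freezing of the random energy model~\cite{Derrida}; see~\cite{BCC,HL} for the spectra of such one-sided normalizations. Scaling equations also arise from extreme-value shocks in matching markets~\cite{CS}. To handle both sets of constraints we use the Poisson weighted infinite tree, which Aldous introduced for the random assignment problem~\cite{Aldous92,Aldous01}. From W\"astlund~\cite{Wastlund} we take the idea of softening the constraints and squeezing the solution between even and odd iterates of a recursion. Recent work on the Gibbs measure of the assignment problem~\cite{Shkrob} concerns a measure on permutations rather than the scaled matrix. To our knowledge, two-sided scaling with infinite-mean entries has not been analyzed before.

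\section{Main results}
We consider sequences of matrices indexed by $n$, suppress this index, and take limits as $n\to\infty$. The law of $\xi$ is fixed. Since $\wt A$ and all positive entrywise powers of $A$ have the zero pattern of $A$, Theorem~\ref{thm:exist} shows that if one of them can be scaled then all of them can. We denote scaling factors of $\wt A$ by $(\wt{\mathbf x},\wt{\mathbf y})$. We write $\langle X,B\rangle=\sum_{i,j}X_{i,j}B_{i,j}$, $\|X\|_1=\sum_{i,j}|X_{i,j}|$, and $\|X\|_2$ for the operator norm. The macroscopic distance between $\wt P$ and a deterministic matrix $K$ is
\[
\mathcal D(\wt P,K)=\frac1s\,\sup_B\ \E\,|\langle \wt P-K,B\rangle| ,
\]
where $B$ ranges over deterministic matrices with entries in $[-1,1]$. It controls the mass of any prescribed set of entries, and it is at least $\|\E\wt P-K\|_1/s$.

\subsection{Convergence of the scaled matrix under infinite-mean noise}

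\begin{thm}[Limit of the scaled matrix]\label{thm:macro}
Assume~\eqref{eq:model}, and suppose that $t^\alpha\Pr\{\xi>t\}\to1$ as $t\to\infty$ for some $\alpha\in(0,1)$. Suppose that $K=D(\mathbf x)A^{\circ\alpha}D(\mathbf y)$ is doubly-stochastic and that $\kappa=\max_{i,j}K_{i,j}\to0$. Then the doubly-stochastic scaling $\wt P$ of $\wt A$ satisfies
\[
\mathcal D(\wt P,K)\to0 .
\]
\end{thm}

The value $1$ of the tail constant is only a normalization, because multiplying $\xi$ by a constant does not change $\wt P$. The matrix $K$ may be reducible or nearly so, and $\kappa$ may decay arbitrarily slowly compared with $1/N$.

To see where the exponent comes from, observe that $\wt P$ is also the scaled version of $K_{i,j}^{1/\alpha}\xi_{i,j}$. In every row and column of that matrix, the large entries form approximately the same Poisson process, and their positions are drawn according to $K$. If the scaling were a local function of the large entries, it would ignore their positions and its mean would be $K$. The difficulty is that scaling is a global operation. We prove Theorem~\ref{thm:macro} in Section~\ref{sec:mainproof} by constructing a local approximate scaling and showing that it is close to the exact one.

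\subsection{Limiting distribution of the scaling factors}
The limit is described by a single function of one variable.

\begin{lem}[The limiting equation]\label{lem:U}
For each $\alpha\in(0,1)$ there is exactly one continuous nondecreasing function $U:[0,1]\to[0,\infty)$ such that
\begin{equation}\label{eq:U}
\int_0^p q^{-\alpha}\,U(1-q)\,U(p-q)\,dq=p,\qquad 0\le p\le1 .
\end{equation}
It satisfies $U(0)=0$ and $U(p)>0$ for $p>0$.
\end{lem}

Let $(S_t)$ be the subordinator without drift whose jumps are smaller than $1$, and whose jumps larger than $q$ occur at rate $q^{-\alpha}U(1-q)$. Define
\[
\sigma=\inf\{t:S_t>1\}.
\]
Equation~\eqref{eq:U} says that $U(p)$ is the expected time for this same subordinator to pass the level $p$. Below, $\sigma'$ is an independent copy of $\sigma$ and $\mathcal W_1$ is the Wasserstein distance of order one.

\begin{thm}[Limit of the scaling factors and of the entries]\label{thm:law}
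Under the assumptions of Theorem~\ref{thm:macro}, the following hold.
\begin{enumerate}
\item[(a)] The random probability measure that assigns mass $K_{i,j}/N$ to the point
\[
\log\frac{(\wt x_i\wt y_j)^\alpha}{x_iy_j}
\]
converges to the law of $\log(\sigma\sigma')$, in the sense that their expected $\mathcal W_1$ distance tends to zero.
\item[(b)] For every $q\in(0,1)$,
\[
\frac1N\,\E\,\#\{(i,j):\wt P_{i,j}>q\}\to q^{-\alpha}\,U(1-q)^2 .
\]
\item[(c)] Suppose also that $N\min_{i,j}K_{i,j}$ is bounded away from zero, and normalize the factors so that $\prod_i\wt x_i^\alpha/x_i=\prod_j\wt y_j^\alpha/y_j$. Then the empirical distributions of $\log(\wt x_i^\alpha/x_i)$ and of $\log(\wt y_j^\alpha/y_j)$ both converge to the law of $\log\sigma$, in the same sense as in (a).
\end{enumerate}
\end{thm}

These limits depend on $\alpha$ alone. The variable $\sigma$ is not constant, since $0<\Pr\{S_t\le1\}<1$ for all $t>0$, so the scaling factors do not concentrate. By part (b), $\wt P$ has on average order $N$ entries larger than $1/2$, whereas all entries of $K$ vanish. Hence $\mathcal D$ cannot be replaced in Theorem~\ref{thm:macro} by the expected operator norm. Lemma~\ref{lem:U} is proved in Section~\ref{sec:tree}, and Theorem~\ref{thm:law} in Section~\ref{sec:mainproof}.

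\subsection{Concentration of the scaling factors under lighter tails}
On the other side of the transition, the scaling of $A$ itself is recovered.

\begin{thm}[Concentration without a spectral gap]\label{thm:conc}
Assume~\eqref{eq:model}, and let $P=D(\mathbf x)AD(\mathbf y)$ and $\wt P$ have row sums $\mathbf r$ and column sums $\mathbf c$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] $\E\xi=1$ and $\rho^2:=(M+N)\sum_{i,j}P_{i,j}^2/s^2\to0$. In this case set $\ell=1$.
\item[(b)] $t\Pr\{\xi>t\}\to1$, the scaling is doubly-stochastic, $\kappa=\max_{i,j}P_{i,j}\to0$, and $\log P_{i,j}/\log\kappa\to1$ uniformly over the positive entries. In this case set $\ell=\log(1/\kappa)$.
\end{enumerate}
Then $\mathcal D(\wt P,P)\to0$ and
\[
\frac1s\,\E\sum_{i,j}P_{i,j}\left|\log\frac{\ell\,\wt x_i\wt y_j}{x_iy_j}\right|\to0 .
\]
\end{thm}

The proof appears in Section~\ref{sec:concproof}. In the setting of bounded entries considered in~\cite{Landa}, we now obtain the whole phase diagram for doubly-stochastic scaling.

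\begin{cor}[Phase transition]\label{cor:phase}
Assume~\eqref{eq:model} with $M=N\to\infty$ and $A_{i,j}\in[a,b]$ for fixed $0<a\le b$. Suppose that $t^\alpha\Pr\{\xi>t\}$ has a positive finite limit for some $\alpha>0$. If $\wt P$ and $K$ are the doubly-stochastic scalings of $\wt A$ and $A^{\circ\min\{\alpha,1\}}$, then $\mathcal D(\wt P,K)\to0$.
\end{cor}
\begin{proof}
By~\cite[Lemma 2]{Landa}, the entries of $NK$ are bounded above and away from zero. After multiplying $\xi$ by a constant, apply Theorem~\ref{thm:macro} if $\alpha<1$, Theorem~\ref{thm:conc}(b) if $\alpha=1$, and Theorem~\ref{thm:conc}(a) if $\alpha>1$.
\end{proof}

\section{Examples}
\paragraph{The Gumbel--Sinkhorn distribution.}
Let $\mathsf S(X)$ be the doubly-stochastic scaling of $(e^{X_{i,j}})$, and let $\Gamma$ have independent standard Gumbel entries. Mena et al.~\cite{Mena} introduced $\mathsf S((X+\Gamma)/\tau)$ as a relaxed random permutation at temperature $\tau>0$. Here $\Pr\{\xi>t\}=1-\exp(-t^{-\tau})$, so $\alpha=\tau$. For uniformly bounded $X$ and fixed $\tau$, Corollary~\ref{cor:phase} gives
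\[
\mathcal D\Big(\mathsf S\big((X+\Gamma)/\tau\big),\ \mathsf S\big(X/\max\{\tau,1\}\big)\Big)\to0 .
\]
Thus lowering the temperature below $1$ has no macroscopic effect. For $\tau<1$, boundedness of $X$ can be replaced by $\max_{i,j}\mathsf S(X)_{i,j}\to0$. In the language of entropic transport, subtracting Gumbel noise of scale $\eta$ from a bounded cost changes the effective regularization from $\eps$ to $\max\{\eps,\eta\}$.

\paragraph{Regular graphs.}
Let $A$ be the biadjacency matrix of any $d$-regular bipartite graph with $d\to\infty$, for instance a circulant band matrix. Then $K=A/d$. Under the noise of Theorem~\ref{thm:macro}, $d\,(\wt x_i\wt y_j)^\alpha$ at a uniformly chosen edge converges in law to $\sigma\sigma'$, however large $N$ is compared with $d$.

\paragraph{Two blocks.}
Divide $A$ into four $d\times d$ blocks, equal to $\beta$ on the diagonal and to $1$ off the diagonal, and let $\Pr\{\xi>t\}=t^{-\alpha}$ for $t\ge1$, with $\alpha<1$. As $d\to\infty$, the fraction of the mass of $\wt P$ in the diagonal blocks tends to $\beta^\alpha/(1+\beta^\alpha)$, whereas without noise it is $\beta/(1+\beta)$.

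This example also shows that the assumption $\kappa\to0$ cannot be dropped. Take a direct sum of many copies with $d=1$. The fraction then tends to $\E[\beta Y/(1+\beta Y)]$, where $Y^2=\xi_{1,1}\xi_{2,2}/(\xi_{1,2}\xi_{2,1})$. For $\alpha<\gamma<\min\{1,2\alpha\}$ this is at most $\beta^\gamma\E Y^\gamma$, which is $o(\beta^\alpha)$ as $\beta\to0$.

\section{Proofs}
We write $e=(i,j)$ for an entry and call an array \emph{additive} if it has the form $g_{i,j}=\varphi_i+\psi_j$. We call $X_n$ \emph{upper uniformly integrable} if $\lim_{L\to\infty}\limsup_n\E(X_n-L)_+=0$. The constant $C$ may depend on the law of $\xi$.

\subsection{Stability of scaling without a spectral gap}
We start with a uniform law of large numbers. Let $\mathcal C$ be the family of sets $\{e:g_e>0\}$ with $g$ additive. It contains all sets $\{g>L\}$ and $\{g<L\}$.

\begin{lem}\label{lem:vc}
For independent square-integrable variables $(Y_e)$,
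\[
\E\sup_{\mathcal S\in\mathcal C}\Big|\sum_{e\in\mathcal S}(Y_e-\E Y_e)\Big|\le C\Big((M+N)\sum_e\E Y_e^2\Big)^{1/2}.
\]
\end{lem}
\begin{proof}
Additive arrays form a vector space of dimension at most $M+N$, so $\mathcal C$ has VC dimension at most $M+N$. Its $\eps$-covering number in $L^2(\mu)$ is therefore at most $(2/\eps)^{C(M+N)}$ for every probability measure $\mu$~\cite[Theorem 8.3.18]{Vershynin}. Symmetrize, condition on $Y$, and apply Dudley's entropy bound with $\mu_e$ proportional to $Y_e^2$. This gives $C(M+N)^{1/2}\,\E(\sum_eY_e^2)^{1/2}$, and Jensen's inequality finishes the proof.
\end{proof}

Now let $K$ be doubly-stochastic, and let $Q$ be nonnegative with all row and column sums at most $1$. Both have operator norm at most $1$. We compare them only on vectors that have been averaged by $K$:
\[
\Delta(Q)=\frac1N\sup\Big\{\big|(K\mathbf b)^T(Q-K)(K^T\mathbf a)\big|:\ \mathbf a,\mathbf b\in\mathbb C^N,\ \|\mathbf a\|_\infty,\|\mathbf b\|_\infty\le1\Big\}.
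\]
This quantity can be small even when $Q$ is carried by a few entries in each row. Constant vectors give $N-\sum_eQ_e\le N\Delta(Q)$.

\begin{lem}\label{lem:char}
For every real additive array $g$,
\[
\Big|\sum_e(Q_e-K_e)\exp(\mathrm i g_e)\Big|\le13\sum_eK_e(1-\cos g_e)+13N\Delta(Q).
\]
\end{lem}
\begin{proof}
Write $\exp(\mathrm ig_{i,j})=a_i\overline{b_j}$ with $|a_i|=|b_j|=1$. For a real matrix $X$ put
\[
X(\mathbf a,\mathbf b)=\sum_{i,j}X_{i,j}a_i\overline{b_j},\qquad
\mathcal E_X(\mathbf a,\mathbf b)=\|\mathbf a\|^2+\|\mathbf b\|^2-2\operatorname{Re}X(\mathbf a,\mathbf b),
\]
with Euclidean norms. If $\|X\|_2\le1$, then for any pair of vectors
\begin{equation}\label{eq:energy}
\max\{\|\mathbf a-X\mathbf b\|^2,\ \|\mathbf b-X^T\mathbf a\|^2\}\le\mathcal E_X(\mathbf a,\mathbf b).
\end{equation}
Let $m^2=\mathcal E_K(\mathbf a,\mathbf b)+2N\Delta(Q)$, and note that $\mathcal E_K(\mathbf a,\mathbf b)=2\sum_eK_e(1-\cos g_e)$. Set $\mathbf a'=K\mathbf b$ and $\mathbf b'=K^T\mathbf a$. The form $\mathcal E_K$ has matrix $\mathrm{Id}-H$, where $H=\left(\begin{smallmatrix}0&K\\K^T&0\end{smallmatrix}\right)$, and $H^2(\mathrm{Id}-H)\preceq\mathrm{Id}-H$. Hence $\mathcal E_K(\mathbf a',\mathbf b')\le\mathcal E_K(\mathbf a,\mathbf b)$, and the definition of $\Delta$ gives $\mathcal E_Q(\mathbf a',\mathbf b')\le m^2$.

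Take $X=Q-K$. By~\eqref{eq:energy} applied to $K$ and to $Q$,
\[
\|\mathbf a-\mathbf a'\|,\ \|\mathbf b-\mathbf b'\|\le m,\qquad \|X\mathbf b'\|,\ \|X^T\mathbf a'\|\le2m .
\]
Expand
\[
X(\mathbf a,\mathbf b)=X(\mathbf a',\mathbf b')+X(\mathbf a-\mathbf a',\mathbf b')+X(\mathbf a',\mathbf b-\mathbf b')+X(\mathbf a-\mathbf a',\mathbf b-\mathbf b').
\]
The first term is at most $N\Delta(Q)$ in modulus, and each of the others is at most $2m^2$.
\end{proof}

The error in Lemma~\ref{lem:char} is negligible at low frequencies compared with the frequency itself. This lets us transfer the mean of an unbounded additive array from $K$ to $Q$.

\begin{lem}[Stability]\label{lem:stab}
Let $K$ be deterministic and $Q$ random. Suppose that $\wt P_e=Q_e\exp(g_e)$ is doubly-stochastic for a random additive array $g$. Let $G=g_{I,J}$, where $(I,J)$ is drawn independently with probabilities $K_{i,j}/N$. Then $\E G\ge0$ whenever $\E G_+<\infty$. If $\E\Delta(Q)\to0$ and $G$ is upper uniformly integrable, then $\E\|\wt P-Q\|_1/N\to0$.
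\end{lem}
\begin{proof}
Since $K$ and $\wt P$ have the same row and column sums,
\begin{equation}\label{eq:KL}
\sum_eK_eg_e=\sum_e\wt P_eg_e\ge\sum_e(\wt P_e-Q_e)\ge0 .
\end{equation}
Thus $\E G\ge0$, and $\E|G|\le2\E G_+$ is eventually bounded. Along a subsequence, $G$ converges in law to some $G_\infty$. Fatou's lemma and upper uniform integrability give $\E|G_\infty|<\infty$ and $\E G_\infty\ge0$.

Let $\nu_n=N^{-1}\E\sum_eQ_e\delta_{g_e}$. Its mass tends to $1$, and $\int\exp(u)\,\nu_n(du)=1$. Lemma~\ref{lem:char} applied to $\theta g$ shows that its Fourier transform satisfies
\begin{equation}\label{eq:fourier}
|\widehat\nu_n(\theta)-\E\exp(\mathrm i\theta G)|\le13\,\E(1-\cos\theta G)+13\,\E\Delta(Q).
\end{equation}
In particular $\widehat\nu_n(0)-\operatorname{Re}\widehat\nu_n(\theta)\le C|\theta|+o(1)$ uniformly in $\theta$, so $(\nu_n)$ is tight. Along a further subsequence it converges to a probability measure $\nu$ with $\int\exp(u)\,\nu(du)\le1$.

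Because $G_\infty$ is integrable, $\E(1-\cos\theta G_\infty)=o(\theta)$ as $\theta\to0$. Hence~\eqref{eq:fourier} yields $\widehat\nu(\theta)=1+\mathrm i\theta\,\E G_\infty+o(\theta)$. It follows that averages of independent samples from $\nu$ converge in probability to $\E G_\infty$. The positive part of such a sample is integrable, so the strong law of large numbers identifies $\int u\,\nu(du)=\E G_\infty\ge0$. Therefore $\int(\exp(u)-1-u)\,\nu(du)\le0$, which forces $\nu=\delta_0$.

The subsequence can be chosen inside any given one, so $\nu_n\to\delta_0$. Finally,
\[
\frac1N\E\|\wt P-Q\|_1=2\int(1-\exp(u))_+\,\nu_n(du)+1-\nu_n(\mathbb R)\to0 .\qedhere
\]
\end{proof}

\subsection{Scaling the infinite tree and the proof of Lemma~\ref{lem:U}}\label{sec:tree}
Let $h:(0,\infty)\to[0,\infty)$ be continuous, nonincreasing, integrable, and zero on $[1,\infty)$. Let $\lambda\ge0$, and suppose that $\lambda>0$ or $h(0+)=\infty$. Consider the subordinator $(S_t)$ with drift $\lambda$ whose jumps larger than $q$ occur at rate $h(q)$. Its renewal function
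\[
V(p)=V_\lambda[h](p)=\int_0^\infty\Pr\{S_t\le p\}\,dt
\]
is the expected passage time above $p$. We use the following standard facts~\cite[Chapter III]{Bertoin}. The function $V$ is finite, continuous and subadditive, with $V(0)=0$. The measure $dV$ has Laplace transform $1/(\theta(\lambda+\widehat h(\theta)))$, where $\widehat h$ is the Laplace transform of $h$. Also, $dV$ has support $[0,\infty)$, because its support is closed under addition and contains arbitrarily small positive numbers. Note that $V_0[\gamma h]=V_0[h]/\gamma$ for $\gamma>0$.

\begin{lem}[Renewal functions]\label{lem:ren}
For pairs $(\lambda,h)$ as above, the following hold.
\begin{enumerate}
\item[(a)] $V_\lambda[h]$ is the only continuous solution on $[0,1]$ of $\lambda V(p)+(h*V)(p)=p$.
\item[(b)] If $h_1\le h_2$ on $(0,p)$, then $V_\lambda[h_1](p)\ge V_\lambda[h_2](p)$. The inequality is strict unless $h_1=h_2$ on $(0,p)$.
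\item[(c)] If $\lambda_k\to\lambda$ and $h_k\to h$ in $L^1$, then the passage times above $1$ converge in law.
\end{enumerate}
\end{lem}
\begin{proof}
Laplace transforms show that $V$ solves the equation in (a), and that $\lambda\,dV+(h*dV)\,dp=dp$. Convolving the equation for any solution with $dV$ shows that this solution has the same primitive as $V$.

For (b), write $V_k=V_\lambda[h_k]$. Laplace transforms give $V_1-V_2=(h_2-h_1)*dV_1*dV_2$ almost everywhere. Approaching $p$ from below and using Fatou's lemma, we get
\[
V_1(p)-V_2(p)\ge\int_{[0,p)}(h_2-h_1)(p-q)\,(dV_1*dV_2)(dq).
\]
The claim follows because $dV_1*dV_2$ has full support.

For (c), the Laplace exponents converge, so the subordinators converge in law at each fixed time. Moreover $\Pr\{S_t=1\}=0$ for almost every $t$, since $dV$ has no atoms.
\end{proof}

Fix $\lambda\in(0,1]$ and put $Z=\lambda^{-1/\alpha}$. On a graph with nonnegative symmetric weights $w_{u,v}$, we consider the \emph{relaxed scaling equations}
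\begin{equation}\label{eq:relaxed}
\lambda z_v^\alpha+z_v\sum_uw_{u,v}z_u=1,\qquad z_v>0 .
\end{equation}
Every solution satisfies $z_v\le Z$. The exponent $\alpha$ in the first term is chosen so that this term will become the drift of a subordinator.

Consider the rooted tree in which the weights from each vertex to its children form independent Poisson processes of intensity $\alpha w^{-\alpha-1}dw$ on $(0,\infty)$. These weights are summable almost surely. We define continuous nondecreasing functions $\zeta_v^k:[0,1]\to[0,Z]$ that vanish at $0$, starting from $\zeta^0_v=0$. For $\gamma\ge0$ let $m_u^k(\gamma)$ be the unique $q\in[0,1)$ with $q=\gamma\,\zeta_u^k(1-q)$, and set
\begin{equation}\label{eq:cavity}
H_v^{k+1}(z)=\lambda z^\alpha+\sum_{u\text{ child of }v}m_u^k(w_{u,v}z),\qquad \zeta_v^{k+1}=(H_v^{k+1})^{-1}\text{ on }[0,1].
\end{equation}
Since $m^k_u(\gamma)\le Z\gamma$, the function $H_v^{k+1}$ is finite, continuous and strictly increasing. One should think of $\zeta_v(p)$ as the factor needed at $v$ when the edge to its parent carries mass $1-p$.

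\begin{lem}[Uniqueness on the tree]\label{lem:tree}
Almost surely, each $\zeta_v^k$ converges uniformly to a function $\zeta_v$. The function $U_\lambda(p)=\E\zeta_v(p)^\alpha$ satisfies
\begin{equation}\label{eq:Ulambda}
\lambda U_\lambda(p)+\int_0^pq^{-\alpha}U_\lambda(1-q)U_\lambda(p-q)\,dq=p,\qquad 0\le p\le1 .
\end{equation}
The variable $\zeta_v(1)^\alpha$ has the law of the passage time $\sigma_\lambda$ above $1$ for drift $\lambda$ and jump rates $q^{-\alpha}U_\lambda(1-q)$. Moreover, suppose that numbers $z_v\in(0,Z]$ satisfy~\eqref{eq:relaxed} at all vertices other than the root $o$, and that
\[
p_o:=\lambda z_o^\alpha+z_o\sum_{u\text{ child of }o}w_{u,o}z_u\le1 .
\]
Then $z_o=\zeta_o(p_o)$.
\end{lem}
\begin{proof}
The recursion~\eqref{eq:cavity} reverses order, so $\zeta^0_v\le\zeta^2_v\le\dots\le\zeta_v^3\le\zeta_v^1$. The functions $(\zeta_v^k)^\alpha$ are $1/\lambda$-Lipschitz. Hence the even and odd iterates converge uniformly to limits $\zeta_v^-\le\zeta_v^+$.

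Put $U^k(p)=\E\zeta_v^k(p)^\alpha$, and let $h^k(q)=q^{-\alpha}U^k(1-q)$ for $q<1$ and $h^k(q)=0$ otherwise. Fix $t>0$. The summands of $H_v^{k+1}(t^{1/\alpha})$ form a Poisson process. The summand of a child $u$ exceeds $q\in(0,1)$ exactly when $w_{u,v}\,t^{1/\alpha}\zeta_u^k(1-q)>q$, and the expected number of such children is $t\,h^k(q)$. Thus $H_v^{k+1}(t^{1/\alpha})$ has the law of $S_t$ for the pair $(\lambda,h^k)$. This identity holds for each fixed $t$, which is all we need:
\begin{equation}\label{eq:passage}
\Pr\{\zeta_v^{k+1}(p)^\alpha\ge t\}=\Pr\{S_t\le p\},\qquad\text{so that}\qquad U^{k+1}=V_\lambda[h^k]\text{ on }[0,1].
\end{equation}
Define $U^\pm$ and $h^\pm$ from $\zeta^\pm_v$ in the same way. Passing to the limit in Lemma~\ref{lem:ren}(a) gives $\lambda U^\pm(p)+(h^\mp*U^\pm)(p)=p$, and hence $U^\pm=V_\lambda[h^\mp]$. At $p=1$ the two equations read
\[
\lambda U^\pm(1)+\int_0^1q^{-\alpha}U^-(1-q)U^+(1-q)\,dq=1 .
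\]
The integral is the same for both signs, so $U^+(1)=U^-(1)$. Since $h^-\le h^+$, Lemma~\ref{lem:ren}(b) forces $h^-=h^+$. Therefore $U^-=U^+$, and by continuity $\zeta_v^-=\zeta^+_v$ almost surely. This proves~\eqref{eq:Ulambda}. The law of $\zeta_v(1)^\alpha$ follows from~\eqref{eq:passage} and Lemma~\ref{lem:ren}(c).

For the last claim, define $p_v$ at every vertex as at the root. For a child $u$ of $v$ we have $p_u=1-q_u$, where $q_u=w_{u,v}z_uz_v$. If $z_u\ge\zeta_u^k(p_u)$ for all children $u$, then $q_u\ge m_u^k(w_{u,v}z_v)$. Hence $p_v\ge H_v^{k+1}(z_v)$, that is, $z_v\le\zeta_v^{k+1}(p_v)$. The same implication holds with all inequalities reversed. Induction from $z_v\ge0$ gives $\zeta_v^{2k}(p_v)\le z_v\le\zeta_v^{2k+1}(p_v)$ for all $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:U}]
\emph{Uniqueness.} Let $U_1,U_2$ be solutions, and put $h_k(q)=q^{-\alpha}U_k(1-q)$ on $(0,1)$. Clearly $U_k(1)>0$, and letting $p\to0$ in~\eqref{eq:U} shows that $U_k(0)=0$. By Lemma~\ref{lem:ren}(a), $U_k=V_0[h_k]$, which is positive on $(0,1]$.

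As in Sinkhorn's uniqueness proof~\cite{Sinkhorn}, we examine the extreme values of the ratio $\phi=U_1/U_2$. We have $h_1(q)/h_2(q)\to\phi(1)$ as $q\to0$. By Lemma~\ref{lem:ren}(b) and homogeneity, $\phi$ extends continuously to $0$ with $\phi(0)=1/\phi(1)$. Let $\gamma=\max\{\max\phi,\max1/\phi\}$, and suppose that $\gamma>1$. Then
\[
h_2/\gamma\le h_1\le\gamma h_2 .
\]
Neither inequality is an identity. For instance, $h_1=\gamma h_2$ would give both $U_1=\gamma U_2$ and $U_1=U_2/\gamma$. Thus Lemma~\ref{lem:ren}(b) gives $1/\gamma<\phi(1)<\gamma$, and the same bounds hold for $\phi(0)$. Both inequalities above are then strict near $0$, so Lemma~\ref{lem:ren}(b) gives $1/\gamma<\phi<\gamma$ on all of $[0,1]$. This contradicts the choice of $\gamma$.

\emph{Existence.} We let $\lambda\to0$. Equation~\eqref{eq:Ulambda} at $p=1$ gives $U_\lambda(1/2)^2\le2$, and subadditivity gives $U_\lambda(1)\le2U_\lambda(1/2)\le3$. The same equation gives $1\le U_\lambda(1)(1+3/(1-\alpha))$, so $U_\lambda(1/2)\ge c_\alpha>0$. For $p\le1/2$, equation~\eqref{eq:Ulambda} at $2p$ now yields $2p\ge c_\alpha p^{1-\alpha}U_\lambda(p)$. By subadditivity, the family $(U_\lambda)$ is equicontinuous. Every uniform limit as $\lambda\to0$ solves~\eqref{eq:U}.
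\end{proof}

The proof also shows that $U_\lambda\to U$ uniformly, so $\sigma_\lambda\to\sigma$ in law by Lemma~\ref{lem:ren}(c). Moreover $\E\sigma_\lambda\le3$ and $\Pr\{\sigma_\lambda<t\}\le\E S_t\le Ct$, uniformly in $\lambda$. Consequently,
\begin{equation}\label{eq:W1}
\log\sigma_\lambda\to\log\sigma\quad\text{in }\mathcal W_1\text{ as }\lambda\to0 .
\end{equation}

\subsection{Lemmas supporting the proofs of Theorems~\ref{thm:macro} and~\ref{thm:law}}
We now adopt the assumptions of Theorem~\ref{thm:macro}; note that $N\ge1/\kappa\to\infty$. Regard the rows and columns as the $2N$ vertices of a bipartite graph with weights
\[
w_{i,j}=K_{i,j}^{1/\alpha}\xi_{i,j}=(x_iy_j)^{1/\alpha}\wt A_{i,j},
\]
and put $R_v=\sum_uw_{u,v}$. The tail assumption gives, for all $t>0$,
\begin{equation}\label{eq:tails}
\Pr\{w_e>t\}\le CK_et^{-\alpha},\qquad \E[w_e\one\{w_e\le t\}]\le CK_et^{1-\alpha},\qquad \Pr\{R_v>t\}\le Ct^{-\alpha}.
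\end{equation}
For fixed $t$, it also gives $K_e^{-1}\Pr\{w_e>t\}\to t^{-\alpha}$ uniformly over the support of $K$.

For fixed $\lambda\in(0,1]$, define
\begin{equation}\label{eq:F}
F(w)=\min_{z>0}\Big\{\sum_{i,j}w_{i,j}z_iz_j+\sum_v\Big(\frac\lambda\alpha z_v^\alpha-\log z_v\Big)\Big\}.
\end{equation}
The objective is strictly convex and coercive in $\log z$, and its minimizer $z$ solves~\eqref{eq:relaxed}. Set $Q_{i,j}=z_iw_{i,j}z_j$. This is a diagonal rescaling of $\wt A$ with row and column sums at most $1$.

\begin{lem}[Local limit]\label{lem:local}
Fix $\lambda\in(0,1]$.
\begin{enumerate}
\item[(a)] For fixed $k$, uniformly over distinct vertices $v_1,\dots,v_k$, the variables $\alpha\log z_{v_1},\dots,\alpha\log z_{v_k}$ converge jointly in $\mathcal W_1$ to independent copies of $\log\sigma_\lambda$.
\item[(b)] For $f\in C^1[0,1]$ with $f(0)=0$, uniformly over the support of $K$,
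\[
\frac{\E f(Q_e)}{K_e}\to\int_0^1f'(q)\,q^{-\alpha}U_\lambda(1-q)^2\,dq .
\]
In particular, $\E Q_e/K_e\to1-\lambda U_\lambda(1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Uniformity follows if we prove convergence along arbitrary sequences of vertices and edges. By the Poisson limit theorem and~\eqref{eq:tails}, the decreasingly ordered weights at a vertex converge in law in $\ell^1$ to the Poisson process used for the tree. This is uniform in the vertex, and remains true if a bounded number of prescribed edges is omitted.

We explore the graph as in~\cite{Aldous92}. Enumerate the nodes of $k$ infinite trees, with the roots first and every other node after its parent. Assign $v_1,\dots,v_k$ to the roots. Once a node has been assigned a vertex, reveal its \emph{fresh} edges, namely those leading to vertices that are not yet assigned. Its $m$th child will be assigned the endpoint of its $m$th heaviest fresh edge. Given the past, the fresh weights are independent and have their original laws.

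For two given nodes and $\eta>0$, the expected number of vertices joined to both by fresh edges heavier than $\eta$ is at most $C\kappa\eta^{-2\alpha}\to0$, by~\eqref{eq:tails}. Also, the weight of each given tree edge is bounded away from $0$ in probability. Hence, for any finite initial segment of the enumeration, the assigned vertices are distinct with probability tending to $1$. Their ordered fresh weights converge jointly in $\ell^1$ to independent Poisson processes. The weights of all non-tree edges among them, other than edges between roots, tend to $0$ in probability.

The values $z_v$ lie in $[0,Z]$. Along a subsequence, Skorokhod's representation therefore lets us assume that the weights and the values at all nodes converge almost surely. The convergence in $\ell^1$ allows us to pass to the limit in~\eqref{eq:relaxed}. The limiting values are thus positive and solve~\eqref{eq:relaxed} on the $k$ trees, together with any limiting edges between the roots.

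For (a), the weights between the roots tend to $0$ in probability. By Lemma~\ref{lem:tree}, the root values converge to independent copies of $\zeta(1)$. The logarithms are uniformly integrable by~\eqref{eq:tails}, because
\[
\min\{(2\lambda)^{-1/\alpha},(2ZR_v)^{-1}\}\le z_v\le Z .
\]

For (b), take the endpoints of $e$ as roots and set $w_e=\omega_n\to\omega\in(0,\infty)$. By Lemma~\ref{lem:tree}, $Q_e$ converges in law to the unique solution $q(\omega)$ of
\[
q=\omega\,\zeta(1-q)\,\zeta'(1-q),
\]
where $\zeta'$ is an independent copy of $\zeta$. We now integrate against the measure $K_e^{-1}\Pr\{w_e\in d\omega\}$, which converges vaguely to $\alpha\omega^{-\alpha-1}d\omega$. Very small and very large $\omega$ contribute uniformly little, by~\eqref{eq:tails} and the bound $Q_e\le\min\{1,Z^2\omega\}$. For $p\in(0,1)$, we have $q(\omega)>p$ exactly when $\omega\,\zeta(1-p)\zeta'(1-p)>p$. Therefore
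\[
\int_0^\infty\Pr\{q(\omega)>p\}\,\alpha\omega^{-\alpha-1}d\omega=p^{-\alpha}U_\lambda(1-p)^2,
\]
which gives the formula. The last statement is the case $f(q)=q$, by~\eqref{eq:Ulambda}.
\end{proof}

\begin{lem}[Concentration of the relaxed scaling]\label{lem:relconc}
For fixed $\lambda\in(0,1]$,
\[
\limsup_n\mathcal D(Q,K)\le3\lambda,\qquad \limsup_n\E\Delta(Q)\le12\lambda .
\]
\end{lem}
\begin{proof}
Fix $B$ with entries in $[-1,1]$. For $|\theta|\le1$, let $F_\theta$ be the value of~\eqref{eq:F} at the weights $w_e\exp(\theta B_e)$. It is convex in $\theta$, because the objective is jointly convex in $(\theta,\log z)$. Using the minimizer for $\theta=0$ as a trial point gives
\[
F_\theta\le F_0+\sum_eQ_e(\exp(\theta B_e)-1).
\]
A convex function touched from above by a smooth function has the same slope at the point of contact. Hence
\begin{equation}\label{eq:smooth}
0\le F_\theta-F_0-\theta\langle Q,B\rangle\le\theta^2N .
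\end{equation}

Let $F_\theta^{(i)}$ be the value when row $i$ is set to zero. The corresponding minimizer has $z_i=Z$ and all coordinates at most $Z$. Row $i$ of the perturbed weights has sum at most $3R_i$. Replacing $z_i$ by $Z/(1+3Z^2R_i)$ therefore gives
\[
0\le F_\theta-F_\theta^{(i)}\le Y_i:=1+\log(1+3Z^2R_i).
\]
When the rows are revealed one at a time, the $i$th martingale difference of $F_\theta$ is thus at most $Y_i+\E Y_i$ in modulus. The variable $Y_i$ depends only on row $i$, and $\E\exp(\alpha Y_i/2)$ is bounded by~\eqref{eq:tails}. Bernstein's inequality for martingales shows that $F_\theta$ deviates from its mean by a fixed multiple of $N$ with probability exponentially small in $N$. Combining this with~\eqref{eq:smooth} at $\theta=\delta/3$, we obtain for $\delta\in(0,1)$
\begin{equation}\label{eq:expconc}
\Pr\{|\langle Q-\E Q,B\rangle|>\delta N\}\le4\exp(-c_0N),
\end{equation}
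where $c_0>0$ depends on $\delta$, $\lambda$ and the law of $\xi$, but not on $B$. Lemma~\ref{lem:local}(b) gives $\limsup\|\E Q-K\|_1/N\le3\lambda$, and the first claim follows.

Since $\sum_eK_e^2\le\kappa N$, at most $\kappa N/\delta^2$ singular values of $K$ exceed $\delta$. The set $K[-1,1]^N$ is contained in $[-1,1]^N$, and it lies within Euclidean distance $\delta\sqrt N$ of a ball of radius $\sqrt N$ in a subspace of at most that dimension. It therefore contains a $4\delta\sqrt N$-net of cardinality at most $(3/\delta)^{\kappa N/\delta^2}=\exp(o(N))$. The same holds for $K^T$. Apply~\eqref{eq:expconc} to the rank-one matrices formed from the two nets, take a union bound, and use $\|Q-K\|_2\le2$. With probability tending to $1$, the version of $\Delta(Q)$ with real vectors is then at most $3\lambda+17\delta+o(1)$. Passing to complex vectors costs a factor of at most $4$. Since $\Delta(Q)\le2$ and $\delta$ is arbitrary, the second claim follows.
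\end{proof}

It remains to bound the exact scaling factors from above. Write
\[
\wt P_e=w_e\exp(t_e),\qquad t_{i,j}=\log(\wt x_i\wt y_j)-\alpha^{-1}\log(x_iy_j),
\]
and let $T=t_{I,J}$, with $(I,J)$ as in Lemma~\ref{lem:stab}.

\begin{lem}\label{lem:ui}
The variable $T$ is upper uniformly integrable.
\end{lem}
\begin{proof}
Fix $L\ge1$, and let $\mathcal S=\{e:\alpha t_e>2\log L\}\in\mathcal C$. Since $\wt P_e\le1$, every $e\in\mathcal S$ satisfies $K_e\xi_e^\alpha=w_e^\alpha<L^{-2}$. If $K_e>1/L$, this forces $\xi_e^\alpha<1/L$.

For $K_e\le1/L$ put $Y_e=L^{-1}\one\{w_e^\alpha>1/L\}$, and put $Y_e=0$ otherwise. The function $u\Pr\{\xi^\alpha>u\}$ is bounded above and away from zero on $[1,\infty)$. So for $K_e\le 1/L$ we have $K_e\le C\,\E Y_e$ and $\E Y_e^2\le CK_e/L$. As $Y$ vanishes on $\mathcal S$, Lemma~\ref{lem:vc} bounds the expected $K$-mass of these entries in $\mathcal S$ by $CNL^{-1/2}$. Altogether,
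\[
\Pr\{\alpha T>2\log L\}\le\Pr\{\xi^\alpha<1/L\}+CL^{-1/2}.
\]
The right-hand side does not depend on $n$, and it is integrable against $dL/L$ because $\E|\log\xi|<\infty$.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:macro} and~\ref{thm:law}}\label{sec:mainproof}
By Lemmas~\ref{lem:local} and~\ref{lem:relconc}, the limit~\eqref{eq:W1} and a diagonal argument, we can let $\lambda=\lambda_n\to0$ so slowly that the following hold.
\begin{enumerate}
\item[(i)] $\mathcal D(Q,K)\to0$ and $\E\Delta(Q)\to0$.
\item[(ii)] Uniformly over sets of at most four distinct vertices, the variables $\alpha\log z_v$ converge jointly in $\mathcal W_1$ to independent copies of $\log\sigma$.
\item[(iii)] For every $f\in C^1[0,1]$ with $f(0)=0$,
\[
N^{-1}\E\sum_ef(Q_e)\to\int_0^1f'(q)q^{-\alpha}U(1-q)^2dq .
\]
\end{enumerate}
In (iii) it suffices to treat a countable dense set of functions, since $\sum_e|f(Q_e)|\le N\|f'\|_\infty$.

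\subsubsection{Convergence of the scaled matrix}
We have $\wt P_e=Q_e\exp(g_e)$ with the additive array $g_{i,j}=t_{i,j}-\log z_i-\log z_j$. By Lemma~\ref{lem:ui} and (ii), $G=g_{I,J}$ is upper uniformly integrable. Lemma~\ref{lem:stab} therefore gives
\begin{equation}\label{eq:L1}
\E\|\wt P-Q\|_1=o(N).
\end{equation}
Together with (i), this proves Theorem~\ref{thm:macro}. It also shows that (iii) holds with $\wt P$ in place of $Q$. Approximating the indicator of $(q,1]$ from above and below by smooth functions proves Theorem~\ref{thm:law}(b).

\subsubsection{Convergence of the scaling factors}
Estimate~\eqref{eq:L1} controls $g$ on the large entries of $w$, and we need to control it at a typical entry of $K$. Fix $\eps,\eta>0$ and $L\ge1$, and now put $Y_e=L^{-1}\one\{w_e^\alpha>1/L\}$ for all $e$. Then $\E Y_e=(1+o(1))K_e$ uniformly, and Lemma~\ref{lem:vc} gives
\[
\Pr\{|G|>\eps\}\le\frac1N\E\sum_eY_e\one\{|g_e|>\eps\}+CL^{-1/2}+o(1).
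\]
If $z\ge\eta$ at both endpoints of $e$, then $Y_e\le L^{1/\alpha}\eta^{-2}Q_e$. Also $Q_e\one\{|g_e|>\eps\}\le|\wt P_e-Q_e|/(1-\exp(-\eps))$. By~\eqref{eq:L1}, these entries contribute $o(1)$. The sum of $Y_e$ over the edges at any vertex has second moment at most $C$. By the Cauchy--Schwarz inequality, the remaining entries contribute at most $C\max_v\Pr\{z_v<\eta\}^{1/2}$.

Let $n\to\infty$, then $\eta\to0$ using (ii), and then $L\to\infty$. We conclude that $G\to0$ in probability. Since $G$ is upper uniformly integrable and $\E G\ge0$,
\begin{equation}\label{eq:G}
\E|G|\le2\,\E G_+\to0 .
\end{equation}

Two independent samples of $(I,J)$ involve four distinct vertices with probability at least $1-2/N$. By (ii) and a second moment computation, the measure that assigns mass $K_{i,j}/N$ to $\alpha\log(z_iz_j)$ converges weakly in probability to the law of $\log(\sigma\sigma')$. The uniform integrability supplied by (ii) upgrades this to convergence of the expected $\mathcal W_1$ distance. Since $\alpha t_{i,j}=\alpha\log(z_iz_j)+\alpha g_{i,j}$, part (a) follows from~\eqref{eq:G}.

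For (c), write $g_{i,j}=\varphi_i+\psi_j$ with
\[
\varphi_i=\log\frac{\wt x_i}{x_i^{1/\alpha}z_i},\qquad \psi_j=\log\frac{\wt y_j}{y_j^{1/\alpha}z_j},
\]
and first normalize the scaling factors so that $\sum_j\psi_j=0$. Then $\varphi_i$ is the average of row $i$ of $g$. The lower bound on $K$ and~\eqref{eq:G} give
\[
\frac1N\E\Big(\sum_i|\varphi_i|+\sum_j|\psi_j|\Big)\le\frac3{N^2}\E\sum_{i,j}|g_{i,j}|\to0 .
\]
By (ii), the empirical distributions of $\alpha\log z_v$ over the rows and over the columns both converge to the law of $\log\sigma$. This proves the claim for the present normalization. Both empirical means tend to $\E\log\sigma$ in $L^1$, so passing to the normalization in (c) shifts the logarithms by a quantity that tends to $0$ in $L^1$. \qed

\subsection{Proof of Theorem~\ref{thm:conc}}\label{sec:concproof}
Put $\Pi=P/s$, $\wt\Pi=\wt P/s$ and $W_e=\Pi_e\xi_e/\ell$. Then $\wt\Pi_e=W_e\exp(t_e)$, where now $t_{i,j}=\log(\ell\,\wt x_i\wt y_j/(x_iy_j))$. Let $T$ be the value of $t$ at an independent entry drawn from $\Pi$. Define the truncation
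\[
\overline W_e=W_e\one\{\xi_e\le\rho^{-1/2}\}\ \text{ in case (a)},\qquad
\overline W_e=W_e\one\{\xi_e\le\ell/P_e\}\ \text{ in case (b)}.
\]
In case (b) we have $\E[\xi\one\{\xi\le u\}]\sim\log u$ and $\E[\xi^2\one\{\xi\le u\}]\le Cu$. In both cases it follows that $\E\overline W_e=(1+o(1))\Pi_e$ uniformly. Also, $(M+N)\sum_e\E\overline W_e^2$ is at most $\rho$ in case (a), and at most $C/\ell$ in case (b). Integrating Lemma~\ref{lem:vc} over level sets, we get for every bounded continuous monotone $f$
\begin{equation}\label{eq:transfer}
\E\sum_e\overline W_ef(t_e)-\E f(T)\to0 .
\end{equation}

\emph{Upper uniform integrability of $T$.} On the support of $P$,
\[
t_e=\log\ell+\log(1/\xi_e)+\log(\wt\Pi_e/\Pi_e),
\]
and $\wt\Pi_e/\Pi_e$ has mean one under $\Pi$. Hence
\begin{equation}\label{eq:Ttail}
\E(T-\log\ell-2L)_+\le\E(\log(1/\xi)-L)_++\exp(-L).
\end{equation}
This settles case (a). In case (b), $\sum_e\overline W_e\one\{t_e>u\}\le\exp(-u)$, so Lemma~\ref{lem:vc} gives $\Pr\{T>u\}\le2\exp(-u)+C\ell^{-1/2}$ for all large $n$. Integrate this up to $u=3\log\ell$, and use~\eqref{eq:Ttail} with $L=\log\ell$ beyond that point. For fixed $u\ge 0$ we obtain $\E(T-u)_+\le2\exp(-u)+o(1)$.

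\emph{The bound $\liminf\E T\ge0$.} In case (a), as in~\eqref{eq:KL},
\[
\sum_e\Pi_et_e=\sum_e\wt\Pi_et_e\ge1-\sum_eW_e,
\]
and the right-hand side has mean zero. In case (b), let $R_v$ denote the row and column sums of $NW$. The matrix $NW_{i,j}/(\max\{1,R_i\}\max\{1,R_j\})$ has row and column sums at most $1$, so~\eqref{eq:KL} gives $\E T\ge-2\max_v\E(\log R_v)_+$. If $\overline R_v$ is the corresponding sum of $N\overline W$, then
\[
(\log R_v)_+\le|\overline R_v-1|+\sum_{e\ni v}(NW_e)^{1/2}\one\{NW_e>1\}.
\]
The first term tends to $0$ in $L^1$ uniformly in $v$, because $\overline R_v$ has mean $1+o(1)$ and variance at most $C/\ell$. The second has mean at most $C/\ell$, because $\Pr\{NW_e>u\}\le CP_e/(\ell u)$.

\emph{Conclusion.} These two facts show that $\E|T|$ is eventually bounded, and that every subsequential limit $T_\infty$ is integrable with $\E T_\infty\ge0$. Apply~\eqref{eq:transfer} to $f(u)=\exp(\min\{u,L\})$ and use $\sum_e\overline W_e\exp(t_e)\le1$. Letting $L\to\infty$ gives $\E\exp(T_\infty)\le1$, and so $T_\infty=0$. Consequently $\E|T|=2\E T_+-\E T\to0$, which is the claim about the scaling factors.

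Finally,
\[
\|\wt\Pi-\overline W\|_1\le2\sum_e\overline W_e(1-\exp(t_e))_++1-\sum_e\overline W_e,
\]
and the expectation of the right-hand side tends to $0$ by~\eqref{eq:transfer}. For every $B$ with entries in $[-1,1]$,
\[
\E|\langle\overline W-\Pi,B\rangle|\le\|\E\overline W-\Pi\|_1+\Big(\sum_e\E\overline W_e^2\Big)^{1/2}\to0 .
\]
Hence $\mathcal D(\wt P,P)\to0$. \qed

\end{document}
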